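# On the limits of ROC analysis for multi-class abstaining classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** With two classes, an optimal abstaining classifier can be selected from an ROC convex hull without calibrated scores. We determine how far this extends to $K\ge3$ classes. We assume that each scoring classifier orders instances correctly for its binary subproblem, and we study the minimax excess cost over all such distributions after $n$ labeled instances. For one-vs-rest scores, unit misclassification cost, abstention cost $c<1$ and $n\ge K/c$, this excess is of order
$$\sqrt{cK/n}+\big(K(c-\tfrac12)_+/n\big)^{1/3},$$
and a classifier built from the $K$ convex hulls attains it. For any fixed nontrivial cost matrix and any fixed set of subproblems, the binary rate $n^{-1/2}$ is attainable if and only if every decision boundary lies in a level set of the posterior of some subproblem. Otherwise no learner beats $n^{-1/3}$. With one-vs-rest scores and unit costs, the cube root also governs the bounded-abstention model for every abstention rate below 1, and the bounded-improvement model for every fixed cost bound in $(0,1/2)$.

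**Keywords** Abstaining classifiers · ROC analysis · Multi-class classification · Minimax lower bounds

## 1 Introduction

An abstaining classifier may leave an instance unclassified, for example so that a human analyst can inspect it. Pietraszek (2007) showed how to select a binary abstaining classifier from a single ROC curve in three models: cost-based, bounded-abstention and bounded-improvement. His method uses only the order of the scores. He contrasted it with cautious classifiers (Ferri and Hernández-Orallo 2004), which handle many classes but need calibrated probabilities, and left the multi-class extension for future research.

The distinction matters statistically. From $n$ labeled instances, a threshold can be chosen with excess cost of order $n^{-1/2}$, whereas an unknown monotone calibration map can be learned only to accuracy $n^{-1/3}$. We ask when a multi-class abstaining classifier can avoid the price of calibration.

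An example shows the obstacle. Suppose that alerts belong to three classes, and that we have a perfect ranking for each class. Along a sequence of alerts, the probabilities $p_1$ and $p_2$ of the first two classes rise together from $0.4$ to $0.5$. Both are monotone, yet $p_1-p_2$ can switch between $\delta$ and $-\delta$ on the order of $1/\delta$ times without changing any ranking. Each switch takes about $1/\delta^2$ labels to detect, so we need $1/\delta^3$ labels in all. If abstaining is cheap, we abstain on all these alerts and the obstacle disappears.

Our contribution is threefold. All results assume correctly ordering scores and are worst-case over distributions.

1. For uniform costs, we find the minimax excess cost up to absolute constants, jointly in $n$, $K$ and $c$. With one-vs-rest scores, the exponent changes at $c=1/2$. Adding all one-vs-one scores improves the order only when $n$ is large, for example $n\gg K^4$ when $c=3/4$.
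2. For arbitrary fixed costs and subproblems, we give an exact criterion for the rate $n^{-1/2}$, and show that no rate lies strictly between $n^{-1/2}$ and $n^{-1/3}$. For one-vs-rest scores and class-dependent costs, the criterion is Pietraszek's condition (8) for every pair of classes, together with an equality that has no binary counterpart.
3. We show that in the bounded models, with one-vs-rest scores and unit costs, the exponent is $1/3$ for three or more classes, whereas $1/2$ is attainable for two.

Section 2 introduces the notation and a bound for the ROC convex hull. Section 3 defines the classifier and the hard distributions. Sections 4 and 5 treat the cost-based and the bounded models. Section 6 discusses related work, and Sect. 7 concludes.

## 2 Background and notation

An instance $x$ has a label $y\in\{1,\dots,K\}$ and a posterior $p=p(x)$ in the simplex $\Delta$. We write $p(A)=\sum_{j\in A}p_j$ and $p_*=\max_jp_j$.

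A *subproblem* is a pair $(A,B)$ of disjoint nonempty sets of classes. A *scorer* for it assigns a real score $s$ to each instance. The scorer is *correct* if
$$p(A)=g(s)\,p(A\cup B)\quad\text{almost surely}\tag{1}$$
for some nondecreasing $g:\mathbb R\to[0,1]$. Such a scorer has the best possible ROC curve for its subproblem, but its calibration map $g$ is unknown. We break ties by independent random numbers, so in upper bounds we may assume that scores have no atoms.

A *design* is a nonempty finite set of subproblems. The *one-vs-rest* design separates each class from all the others. The *one-vs-one* design consists of all pairs of single classes.

A *cost matrix* gives a cost vector $C_a\in\mathbb R^K$ to each of finitely many decisions $a$. The *regret* of decision $a$ at an instance is
$$\rho=C_a\cdot p-\min_bC_b\cdot p.$$
Under *uniform costs*, a correct label costs 0, a wrong label costs 1, and abstaining costs $c\in(0,1)$. Put $\theta=1-c$. Predicting $j$ then has regret $\max(p_*,\theta)-p_j$, and abstaining has regret $\max(p_*,\theta)-\theta$ (Chow 1970).

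A *learner* sees the scores and labels of $n$ independent instances and the scores of a test instance. It may randomize. Unless stated otherwise, probabilities include all of this randomness. The minimax excess cost is
$$R_n=\inf_{\text{learners}}\ \sup\ \mathbb E\rho,$$
where the supremum is over all distributions and all correct scorers for the design.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, except in Sect. 4.2. We often use that $\mathbb P(\rho\ge\delta)\le a/\delta^2+b/\delta^3$ for all $\delta>0$ implies $\mathbb E\rho\lesssim a^{1/2}+b^{1/3}$.

### 2.1 ROC analysis

Fix a subproblem with $n_A$ training instances in $A$ and $n_B$ in $B$. Give each of them the value $n_Af'/(n_Af'+n_B)$, where $f'$ is the slope of its segment of the ROC convex hull (ROCCH). These values are the isotonic regression of $\mathbf 1\{y\in A\}$ on the score (Fawcett and Niculescu-Mizil 2007), which also defines them in degenerate cases. Extend them to a nondecreasing step function $\hat g:\mathbb R\to[0,1]$.

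We need only the iso-performance property (Provost and Fawcett 2001). For every $t\in(0,1)$, the set $\{\hat g>t\}$ maximizes
$$\sum_{i:\,s_i\in U}Z_i,\qquad Z_i=\mathbf 1\{y_i\in A\}-t\,\mathbf 1\{y_i\in A\cup B\},\tag{2}$$
over all upper half-lines $U$, including $\emptyset$ and $\mathbb R$.

Let $h_t(p)=p(A)-t\,p(A\cup B)$. We say that the scorer *errs at level $t$ with margin $\delta$* on the test instance if either

- $h_t(p)\ge\delta$ and $\hat g(s)\le t$, or
- $h_t(p)\le-\delta$ and $\hat g(s)>t$.

We call this event $M(t,\delta)$.

**Lemma 1** *For a correct scorer, $t\in(0,1)$ and $\delta>0$,*
$$\mathbb E\big[|h_t(p)|\,\mathbf 1_{M(t,\delta)}\big]\le\frac{16\,(t(1-t)+\delta)}{n\delta},\qquad \mathbb P(M(t,\delta))\le\frac{20}{n\delta^2}.$$

*Proof* Put $v=t(1-t)$, $\lambda=\delta/(2v+2\delta)$ and $U=\{g\ge t+\delta\}$. By (1), $h_t(p)\ge\delta$ implies $s\in U$. The function
$$D(z)=\mathbb E\big[h_t(p)\mathbf 1\{s\in U,\ s\le z\}\big]$$
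is continuous and nondecreasing.

Condition on the training scores and on which labels lie in $A\cup B$. The $Z_i$ are then independent, with means $d_i=(g(s_i)-t)\mathbf 1\{y_i\in A\cup B\}$. If $s_i\in U$ and $y_i\in A\cup B$, then $d_i\ge\delta$, and the variance of $Z_i$ is at most $v+d_i$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E e^{-\lambda Z_i}\le e^{-\lambda d_i+\lambda^2(v+d_i)}\le e^{-\lambda d_i/2}.$$
Hence the partial products of $e^{-\lambda Z_i+\lambda d_i/2}$, taken through $U$ in increasing order of score, form a nonnegative supermartingale that starts at 1.

Suppose that $z\in U$ and $\hat g(z)\le t$. By (2), the $Z_i$ have a nonpositive sum over $U\setminus\{\hat g>t\}$. This set is an initial segment of $U$ that contains $z$. The supermartingale therefore reaches
$$\exp\Big(\frac\lambda2\sum_{s_i\in U,\,s_i\le z}d_i\Big).$$
By the maximal inequality, this has conditional probability at most the reciprocal of that value. Taking expectations and using $e^{-u}\le1-u/2$ on $[0,1]$ gives
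$$\mathbb P(\hat g(z)\le t)\le e^{-n\lambda D(z)/4}.$$
The integral of this bound against $dD(z)$ is at most $4/(n\lambda)=8(v+\delta)/(n\delta)$.

The case $h_t(p)\le-\delta$ is symmetric, which proves the first inequality. The second follows from Markov's inequality, because $M(t,\delta)$ is empty for $\delta>1$. □

## 3 ROC-based abstaining classifier

For the one-vs-rest design, let $\hat g_j$ be the value that the $j$th ROCCH gives to the test instance, and let $\hat\jmath$ maximize $\hat g_j$. Under uniform costs we use the metaclassifier
$$\mathcal A(x)=\begin{cases}\hat\jmath&\text{if }\hat g_{\hat\jmath}>\theta,\\ ?&\text{otherwise.}\end{cases}\tag{3}$$
For two classes and $c\le1/2$, this is the two-threshold classifier of Pietraszek (2007), up to ties. It has no tuning parameter.

### 3.1 Hard distributions

Our lower bounds use a finite set of instances, called *atoms*. There are $G$ *uncertain* atoms, each of probability $\mu/G$. Each has one of two posteriors $p^+$ and $p^-$, selected by its own sign. The remaining atoms have fixed posteriors.

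A scorer gives an atom the value
$$\psi(\bar p)=\bar p(A)/\bar p(A\cup B),$$
where $\bar p$ is the fixed posterior or the midpoint of $p^+$ and $p^-$. The value is 0 if the denominator vanishes. Neither the scores nor the distribution of instances depend on the signs, so unlabeled data do not help. We must check in each case that the scorers are correct for every choice of signs.

The next lemma is a form of Assouad's argument (see Tsybakov 2009).

**Lemma 2** *Suppose that at each uncertain atom no decision has regret below $\delta$ at both $p^+$ and $p^-$, and that*
$$\chi^2:=\sum_j\frac{(p_j^+-p_j^-)^2}{p_j^-}\le\frac{G}{2n\mu}.$$
*Then for every learner there are signs under which, with probability at least $\mu/4$, the test instance is uncertain and $\rho\ge\delta$.*

*Proof* Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $n(\mu/G)\chi^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two probabilities of regret at least $\delta$ at that atom therefore sum to at least $1/2$. Average over signs and atoms. □

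The example of the introduction leads to the following *ridge family*. Let $K\ge3$, $c>1/2$, $w=c-1/2$ and $m=\lfloor(K-1)/2\rfloor$. Choose an integer $L\ge1$ and $\delta>0$ with $L\delta\le w/15$, and put $t_l=1/2-3l\delta$.

The uncertain atoms are the pairs $(i,l)$ with $1\le i\le m$ and $1\le l\le L$. Let $i'\in\{1,\dots,m\}$ be congruent to $i+l$ modulo $m$. The posteriors of atom $(i,l)$ are
$$p_i^\pm=t_l\pm\delta,\qquad p_{m+i'}^\pm=t_l\mp\delta,\qquad p_K^\pm=6l\delta,$$
with all other coordinates zero.

**Lemma 3** *Under uniform costs, the ridge family satisfies the hypotheses of Lemma 2 if $48n\mu\delta^2\le mL$. The one-vs-rest scorers are correct, even if we add an atom with the uniform posterior and an atom with $p_K=1$. If $L\le m$ and no atoms are added, the one-vs-one scorers are correct as well.*

*Proof* We have $t_l\ge\max(\theta,0.4)$, $t_l-\delta>1/3$ and $6l\delta\le0.2$. At $p^+$, every decision other than $i$ therefore has regret at least $\delta$. At $p^-$, decision $i$ has regret $2\delta$. Moreover, $\chi^2\le24\delta^2$ and $G=mL$.

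A class $j\le2m$ has positive probability at exactly one uncertain atom for each $l$. The intervals $[t_l-\delta,t_l+\delta]$ are disjoint and lie above $1/K$, so its scorer orders all atoms correctly. For every other class, the score equals the posterior.

Now let $L\le m$. Two classes $j,j'\le2m$ both have positive probability at no more than one atom. At all other atoms their ratio $\psi$ is 0, 1 or undefined, whatever the signs. For $j\le2m$, the ratio $p_j/p_K$ is either 0 or $(t_l\pm\delta)/(6l\delta)$, which decreases strictly in $l$ for all signs. A pair involving a class that never occurs is trivial. □

## 4 Cost-based model

### 4.1 Uniform costs

**Theorem 1** *Consider uniform costs with $K\ge3$ and $n\ge K/c$. Put $w=\max(c-1/2,0)$ and*
$$\Gamma=\sqrt{cK/n}+(Kw/n)^{1/3}.$$

*(a) For the one-vs-rest design, $R_n\asymp\Gamma$, and classifier (3) attains this order.*

*(b) For the union of the one-vs-rest and one-vs-one designs, $R_n\asymp\min(\Gamma,\,K/\sqrt n)$.*

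*Proof* We prove three upper bounds and then two lower bounds.

*Upper bound for $c\le1/2$.* Suppose that (3) has positive regret. If it abstains, the scorer of the best class errs at level $\theta$, and $\rho=p_*-\theta$. If it predicts $j$, then $p_j<\theta$, because $p_j\ge\theta\ge1/2$ would make $j$ optimal. So scorer $j$ errs at level $\theta$, and
$$\rho\le\max(\theta-p_j,\,1-2p_j)\le2(\theta-p_j).$$
In both cases, $\rho\le2|p_j-\theta|$ for some scorer $j$ that errs at level $\theta$. Lemma 1 with margin $\delta/2$ gives
$$\mathbb E\rho\le\delta+\frac{64K(c+\delta/2)}{n\delta}.$$
Take $\delta=\sqrt{cK/n}$, which is at most $c$.

*Upper bound for $c>1/2$.* Let $T$ consist of the levels $\theta,\ \theta+\delta/4,\ \theta+2\delta/4,\dots$ that do not exceed $1/2$. We claim that if $\rho\ge\delta$, then some scorer errs with margin $\delta/4$ at a level in $T$.

The level $\theta$ works if (3) abstains, and also if it predicts a class $j$ with $p_j\le\theta-\delta/4$. In the remaining case, it predicts $j$ with $p_j>\theta-\delta/4$. Then $p_*\ge p_j+\delta$, and so $p_j\le1/2-\delta/2$. The interval $[p_j+\delta/4,\,p_j+\delta/2]$ thus contains some $t\in T$. If $\hat g_j>t$, scorer $j$ errs at $t$. Otherwise all estimates are at most $t$, and the scorer of the best class errs at $t$.

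Since $|T|\le1+4w/\delta$, Lemma 1 yields
$$\mathbb P(\rho\ge\delta)\le\frac{320K}{n\delta^2}\Big(1+\frac{4w}{\delta}\Big).$$
Hence $\mathbb E\rho\lesssim\Gamma$.

*Upper bound with pairwise scorers.* For each subproblem $(\{i\},\{j\})$, let $i$ win if $\hat g>1/2$, and let $j$ win otherwise. Select a class $j$ with the most wins. Predict it if its one-vs-rest estimate exceeds $\theta$, and abstain otherwise.

A class with the most wins beats every other class directly or through one intermediate class (Landau 1953). Suppose that no pairwise scorer errs at $1/2$ with margin $\delta/8$. Then $p_j>p_*-\delta/2$. If in addition no one-vs-rest scorer errs at $\theta$ with margin $\delta/2$, then $\rho<\delta$. Thus $\mathbb P(\rho\ge\delta)\lesssim K^2/(n\delta^2)$, and $\mathbb E\rho\lesssim K/\sqrt n$. For (b), use this classifier or (3), whichever has the smaller bound.

*Lower bound $\sqrt{cK/n}$.* Put $c'=\min(c,1/2)$, $G=\lfloor K/2\rfloor$, $\mu=1$ and $\delta=\frac18\sqrt{c'G/n}$. Then $\delta\le c'/8$. Atom $i$ has
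$$p^\pm_{2i-1}=1-c'\pm\delta,\qquad p^\pm_{2i}=c'\mp\delta.$$
Every class occurs at no more than one atom, so all scorers in both designs are correct. Predicting $2i-1$ has regret at least $\delta$ at $p^-$, and every other decision has regret at least $\delta$ at $p^+$. Finally, $\chi^2\le16\delta^2/c'\le G/(2n)$. Lemma 2 gives $R_n\ge\delta/4$.

*Lower bound for the second term.* Let $m=\lfloor(K-1)/2\rfloor$. If $nw^2<m$, the first term of $\Gamma$ dominates up to a constant. Otherwise take the ridge family with
$$\mu=1,\qquad L=\big\lceil(nw^2/m)^{1/3}\big\rceil,\qquad\delta=\frac{w}{15L}.$$
Then $48n\delta^2\le mL$ and $\delta\ge(mw/n)^{1/3}/30$. Lemmas 2 and 3 prove (a), and they prove (b) when $L\le m$.

If this $L$ exceeds $m$, then $m^2<w\sqrt n$. We take $L=m$ and $\delta=m/(15\sqrt n)$ instead. Both conditions on $L$ and $\delta$ hold, and $R_n\gtrsim K/\sqrt n$ for the design in (b). □

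For $c=3/4$, part (b) says that the $K(K-1)/2$ additional perfect rankings do not improve the order of the excess cost until $n$ exceeds the order of $K^4$.

### 4.2 General cost matrices and designs

We now fix a cost matrix and a design. In this section, constants may depend on both.

Identify decisions with equal cost vectors, and let $W_a\subseteq\Delta$ be the set of posteriors at which $a$ is optimal. Call $a$ *essential* if $W_a$ has full dimension $K-1$. The matrix is *nontrivial* if at least two decisions are essential.

A *boundary* is a set $W_a\cap W_b$ of dimension $K-2$, with $a$ and $b$ essential. The essential regions cover $\Delta$, and each is cut out of $\Delta$ by the hyperplanes of its boundaries.

A boundary is *aligned* if
$$C_b-C_a\ \text{ is a multiple of }\ (1-t)\mathbf 1_A-t\,\mathbf 1_B\tag{4}$$
for some subproblem $(A,B)$ of the design and some $t\in(0,1)$. Equivalently, it lies in a hyperplane $h_t=0$. For $K=2$, every boundary is aligned, which is why slopes of one ROC curve suffice in the binary case.

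**Theorem 2** *Fix a nontrivial cost matrix and a design, and let $T_n(\delta)=\inf\sup\mathbb P(\rho\ge\delta)$. There is $\delta_0>0$ such that the following hold for all $n\ge1$ and $0<\delta\le\delta_0$.*

*(a) If all boundaries are aligned, then $T_n(\delta)\asymp\min(1,1/(n\delta^2))$ and $R_n\asymp n^{-1/2}$.*

*(b) Otherwise, $T_n(\delta)\gtrsim\min(1,1/(n\delta^3))$ and $R_n\gtrsim n^{-1/3}$.*

*(c) The bounds in (b) are tight if the design contains the one-vs-rest design or the one-vs-one design.*

*Proof* The learners below do not depend on $\delta$, so their tail bounds can be integrated. The lower bounds on $R_n$ follow from those on $T_n$ by taking $\delta=\delta_0n^{-1/2}$ or $\delta=\delta_0n^{-1/3}$.

*Upper bound in (a).* For each boundary $f$, choose a subproblem and a level $t_f$ as in (4), and let $h_f$ be the corresponding linear form. Put $\sigma_f=1$ if $\hat g>t_f$ at the test instance, and $\sigma_f=-1$ otherwise. Define
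$$Q=\{q\in\Delta:\sigma_fh_f(q)\ge0\text{ for all }f\},\qquad V(p)=\max_f\,(-\sigma_fh_f(p))_+ .$$

If $Q$ is empty, take any decision. By compactness, $V$ is then bounded below on $\Delta$ by a positive constant, so $\rho\lesssim V(p)$.

Otherwise, take a point $q$ in the relative interior of $Q$, and an essential decision $a$ with $q\in W_a$. No $h_f$ takes both signs on $Q$. Any inequality $\pm h_f\ge0$ that holds at $q$ therefore holds on all of $Q$, and so $Q\subseteq W_a$.

Hoffman's (1952) theorem bounds the distance from a point to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. The regret of $a$ is Lipschitz in $p$ and vanishes on $Q$. Hence again $\rho\lesssim V(p)$.

There are finitely many sign patterns, so the constant is uniform. If $V(p)\ge\eta$, some scorer errs at its level $t_f$ with margin $\eta$. Lemma 1 now gives $\mathbb P(\rho\ge\delta)\lesssim1/(n\delta^2)$.

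*Upper bound in (c).* For each scorer, define the residual $h_{\hat g}(p)=p(A\cup B)(g-\hat g)$ at the test instance. Suppose that its absolute value is at least $\delta$. Then some multiple $t$ of $\delta/2$ lies strictly between $\hat g$ and $g$, within $\delta/2$ of $\hat g$. The scorer errs at this level with margin $\delta/2$. There are at most $2/\delta$ such levels in $(0,1)$. The largest absolute residual $E$ therefore satisfies
$$\mathbb P(E\ge\delta)\lesssim1/(n\delta^3).$$

Let $q\in\Delta$ minimize the largest absolute residual, and take a decision that is optimal for $q$. The residuals of both $p$ and $q$ are at most $E$ in absolute value.

For one-vs-rest scorers, this gives $|p_i-q_i|\le2E$. For the scorer of the pair $(i,j)$, we have
$$p_iq_j-p_jq_i=h_{\hat g}(p)(q_i+q_j)-h_{\hat g}(q)(p_i+p_j).$$
Summing over $j\ne i$ gives $|p_i-q_i|\le2(K-1)E$. In both cases $\rho\lesssim E$.

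*Lower bounds.* Let $F=W_a\cap W_b$ be a boundary, and let $p^\circ$ be a point of its relative interior. The form $C_b-C_a$ takes both signs on $\Delta$. Thus $F$ lies in no facet of $\Delta$, and all coordinates of $p^\circ$ are positive. For the same reason, there is a vector $u$ with coordinate sum zero and $(C_b-C_a)\cdot u=2$.

For $\bar p\in F$ near $p^\circ$, put $p^\pm=\bar p\pm\delta u$. Then $\chi^2\le\kappa\delta^2$ for a constant $\kappa$. The regrets of any decision $z$ at $p^+$ and $p^-$ sum to at least
$$2C_z\cdot\bar p-C_a\cdot p^+-C_b\cdot p^-\ge\delta\,(C_b-C_a)\cdot u=2\delta.$$
So Lemma 2 applies to $G$ such atoms with
$$\mu=\min\big(1,\ G/(2n\kappa\delta^2)\big),$$
provided that the scorers are correct.

For (a), use $G=1$ and $\bar p=p^\circ$. Put the remaining mass on a fixed interior posterior at which every ratio $\psi$ of the design differs from its value at $p^\circ$. For small $\delta$, all scorers are correct.

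For (b), let $F$ be unaligned. Fix a subproblem and put $t=\psi(p^\circ)\in(0,1)$. The derivative of $\psi$ at $p^\circ$ in direction $d$ is $h_t(d)/p^\circ(A\cup B)$. If it vanished for all $d$ parallel to $F$, then $h_t$ would vanish on the linear span of $F$. That span is the kernel of $C_b-C_a$, so (4) would hold, a contradiction.

The design is finite. We can therefore choose one direction $d$ parallel to $F$ in which every $\psi$ has a nonzero derivative. On a small neighborhood of $p^\circ$, these derivatives keep their signs and have absolute value at least some $\alpha>0$. The derivatives in direction $u$ are bounded there by some $\beta$. Rescale $d$ so that $\alpha>2\beta$.

Use the midpoints $p^\circ+i\delta d$ for $1\le i\le G=\lfloor\gamma/\delta\rfloor$, and put the remaining mass at $p^\circ$. For a small constant $\gamma$ and small $\delta$, the midpoints lie in $F$, and all posteriors lie in the neighborhood. Each $\psi$ moves by at least $\alpha\delta$, always in the same direction, from one midpoint to the next. A sign changes it by at most $\beta\delta$. All scorers are therefore correct for all signs, and $\mu\gtrsim\min(1,1/(n\delta^3))$. □

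We apply the theorem to the direct analogue of Pietraszek's extended cost matrix.

**Corollary 1** *Let $K\ge3$. Suppose that a correct label costs 0, misclassifying an instance of class $y$ costs $e_y$, and abstaining on it costs $c_y$, where $0<c_y<e_y$. For the one-vs-rest design, $R_n\asymp n^{-1/2}$ if*

*(i) $c_i/e_i+c_j/e_j\le1$ for all $i\ne j$, and*

*(ii) $e_y-c_y$ is the same for all $y$.*

*Otherwise $R_n\asymp n^{-1/3}$.*

*Proof* For two classes $i\ne j$, the vector $C_i-C_j$ has a zero entry, so a boundary between them is never aligned. The vector $C_j-C_?$ has the entry $-c_j$ at $j$ and the entries $e_y-c_y>0$ elsewhere. It satisfies (4) exactly when these positive entries are equal. Under (ii), predicting $j$ is at least as good as abstaining exactly when $p_j\ge\tau_j:=1-c_j/e_j$.

Suppose that all boundaries are aligned. Each class is uniquely optimal near its vertex of $\Delta$, so its region has a boundary, which must be with abstention. This gives (ii) and $W_j=\{p_j\ge\tau_j\}$. These regions have disjoint interiors, so $\tau_i+\tau_j\ge1$, which is (i).

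Conversely, (i) and (ii) imply that $W_i\cap W_j$ contains at most one point. All boundaries then involve abstention and are aligned. □

For two classes, (i) is the last part of condition (8) of Pietraszek (2007). He singles out a symmetric case, with all $c_y$ equal, and a proportional case, with all $c_y/e_y$ equal. In both cases, (ii) forces all misclassification costs to be equal. With three or more classes, any asymmetry in these cases therefore gives the cube root, however cheap abstention is.

**Corollary 2** *For uniform costs and $K\ge3$, a design has rate $n^{-1/2}$ if and only if both of the following hold, where $(A,B)$ and $(B,A)$ are identified.*

- *If $c<1-1/K$, it contains all one-vs-rest subproblems.*
- *If $c>1/2$, it contains all one-vs-one subproblems.*

*Proof* The boundaries $p_j=\theta$ exist exactly when $c<1-1/K$. The boundaries $p_i=p_j$ exist exactly when $c>1/2$. The signs of the entries in (4) determine the only subproblem with which each can be aligned. □

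**Table 1** Minimax rates for uniform costs, fixed $K\ge3$ and fixed $c$

| Design | $c\le\frac12$ | $\frac12<c<1-\frac1K$ | $c\ge1-\frac1K$ |
|---|---|---|---|
| One-vs-rest | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| One-vs-one | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Both | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

## 5 Bounded models

In this section we use the one-vs-rest design and unit misclassification costs. The *coverage* of a classifier is the probability that it outputs a class, and $\mathrm{err}$ is the probability that it outputs a wrong class. Put
$$\ell^*=1-p_*,\qquad\ell=1-p_{\hat\jmath},\qquad\hat\ell=1-\hat g_{\hat\jmath}.$$

The least error at coverage $\varphi$ is denoted by $\mathrm{err}^*(\varphi)$. It is attained by predicting the best class on a set $S^*$ of mass $\varphi$ on which $\ell^*$ is smallest, with ties broken at random. There is a threshold $c^*$ with $\ell^*\le c^*$ on $S^*$ and $\ell^*\ge c^*$ off $S^*$. For $K=2$ we can take $c^*\le1/2$.

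Given the training sample, let $S_\varphi$ be the set of mass $\varphi$ on which $\hat\ell$ is smallest, again with ties broken at random. Let $\mathcal A_\varphi$ predict $\hat\jmath$ on $S_\varphi$ and abstain elsewhere. The sets $S_\varphi$ are nested, so choosing $\varphi$ means choosing a cutoff in one known order.

**Lemma 4** *For $K\ge2$ and $0<\varphi\le1$,*
$$\mathbb E\,\mathrm{err}(\mathcal A_\varphi)-\mathrm{err}^*(\varphi)\lesssim\varphi^{2/3}(K/n)^{1/3}.$$
*If $c^*\le1/2$, the left side is also $\lesssim\sqrt{K\varphi/n}$.*

*Proof* Consider the events
$$E_1(t,\eta)=\{\ell^*\le t,\ \hat\ell>t+\eta\},\qquad E_2(t,\eta)=\{\hat\ell\le t,\ \ell\ge t+\eta\}.$$
On $E_1$, the scorer of the best class errs at level $1-t-\eta$ with margin $\eta$. On $E_2$, scorer $\hat\jmath$ errs at level $1-t-\eta/2$ with margin $\eta/2$. An event is empty if its level is outside $(0,1)$. By Lemma 1, both events have probability $\lesssim K/(n\eta^2)$.

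Conditionally on the sample,
$$\mathbb P(S_\varphi,\ \hat\ell>t+\eta)=\big(\varphi-\mathbb P(\hat\ell\le t+\eta)\big)_+\le\mathbb P(S^*,\ \ell^*>t)+\mathbb P(E_1(t,\eta)).$$
Adding $E_2(t+\eta,\eta)$ and averaging over the sample gives
$$\mathbb P(S_\varphi,\ \ell\ge t+2\eta)\le\mathbb P(S^*,\ \ell^*>t)+O\big(K/(n\eta^2)\big).\tag{5}$$
Integrating over $t\in[0,1]$ bounds the excess error by $2\eta\varphi+O(K/(n\eta^2))$. The choice $\eta=(K/(n\varphi))^{1/3}$ proves the first claim.

Now let $c^*\le1/2$, and let $\rho$ be the regret of $\mathcal A_\varphi$ at abstention cost $c^*$. Both classifiers have coverage $\varphi$, so the excess error equals $\mathbb E\rho$. Moreover, $\rho$ vanishes off $S_\varphi\cup S^*$.

On $S_\varphi$, the inequality $\rho\ge\delta$ implies $\ell\ge c^*+\delta$ or $\ell\ge\ell^*+\delta$. In the latter case $\hat\jmath$ is not a best class, so $\ell+\ell^*\ge1$. In both cases $\ell\ge c^*+\delta/2$. By (5) with $t=c^*$, this has probability $\lesssim K/(n\delta^2)$.

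Off $S_\varphi$, the inequality $\rho\ge\delta$ implies $\ell^*\le c^*-\delta$. Then either $E_1(c^*-\delta,\delta/2)$ occurs, or $\hat\ell\le t:=c^*-\delta/2$. Since $\mathbb P(\ell^*<c^*)\le\varphi$ and $\ell\ge\ell^*$, we have, given the sample,
$$\mathbb P(S_\varphi^{\,c},\ \hat\ell\le t)=\big(\mathbb P(\hat\ell\le t)-\varphi\big)_+\le\mathbb P(E_2(t,\delta/2)).$$
Altogether, $\mathbb P(\rho\ge\delta)\lesssim\min(\varphi,K/(n\delta^2))$. Integration gives the second claim. □

### 5.1 Bounded-abstention model

Here the learner must abstain with probability at most $k$ under every distribution. Its cost per classified instance is
$$rc=\frac{\mathbb P(\text{wrong class})}{\mathbb P(\text{some class})}.$$
All these probabilities include the training sample. The optimum for a known distribution is $rc^*=\mathrm{err}^*(1-k)/(1-k)$.

**Theorem 3** *Let $0\le k<1$ and $n(1-k)\ge K$. For $K\ge3$, the minimax value of $rc-rc^*$ is of order*
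$$\Big(\frac{K}{n(1-k)}\Big)^{1/3}.$$
*For $K=2$, it is $\lesssim(n(1-k))^{-1/2}$.*

*Proof* Put $\varphi=1-k$. Build the convex hulls on one half of the sample. Order the $n'$ instances of the other half by $\hat\ell$, and round $(n'+1)\varphi$ at random, without bias, to an adjacent integer $J$. Use the $J$th instance as the cutoff, with $J=0$ and $J=n'+1$ meaning coverage 0 and 1.

Given $J$, the resulting coverage $\hat\varphi$ is a uniform order statistic. Hence $\mathbb E\hat\varphi=\varphi$ and $\mathbb E|\hat\varphi-\varphi|\lesssim\sqrt{\varphi/n}$. We also have
$$\mathrm{err}(\mathcal A_{\hat\varphi})\le\mathrm{err}(\mathcal A_\varphi)+|\hat\varphi-\varphi|.$$
Lemma 4 and division by $\varphi$ give both upper bounds.

For the lower bound, take the ridge family with
$$c=3/5,\qquad\mu=\varphi,\qquad L=\lceil(n\varphi/m)^{1/3}\rceil,\qquad\delta=1/(150L).$$
Put mass $k$ on the uniform posterior. Lemma 3 applies, and $\delta\gtrsim(K/(n\varphi))^{1/3}$.

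On the ridge, $\ell^*\in[0.5,0.52]$, while $\ell^*\ge2/3$ at the uniform posterior. The optimal classifier at abstention cost $3/5$ thus covers exactly the ridge, and $rc^*\le0.52$.

By Lemma 2, for some signs the learner's coverage $a\ge\varphi$ and its error satisfy
$$\mathrm{err}+c(1-a)\ge\varphi\,rc^*+c(1-\varphi)+\varphi\delta/4.$$
It follows that
$$\mathrm{err}-a\,rc^*\ge(c-rc^*)(a-\varphi)+\varphi\delta/4\ge a\delta/4,$$
that is, $rc-rc^*\ge\delta/4$. □

### 5.2 Bounded-improvement model

Fix a cost bound $r\in(0,1/2)$, and let $\varphi^*$ be the largest coverage with $\mathrm{err}^*(\varphi^*)\le r\varphi^*$. We allow the learner a slack $\varepsilon\in(0,1)$. It *succeeds* if, under every distribution, with probability at least $0.9$ over the sample its classifier satisfies
$$\text{coverage}\ge\varphi^*,\qquad\mathrm{err}\le r\cdot\text{coverage}+\varepsilon.\tag{6}$$

**Theorem 4** *For $K\ge3$, a sample of size $O(K/\varepsilon^3)$ suffices for success. If $\varepsilon\le r/3000$, a sample of size $\Omega(Kr^2/\varepsilon^3)$ is necessary. For $K=2$, a sample of size $O(1/\varepsilon^2)$ suffices.*

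*Proof* Build the convex hulls on one half of the sample. On the other half, estimate
$$H(\varphi)=\mathrm{err}(\mathcal A_\varphi)-r\varphi$$
at every cutoff. Select the largest cutoff whose estimate is at most $\varepsilon/2$, where a cutoff admits the instances strictly before it.

For the stated sample sizes, Lemma 4 and Markov's inequality give $H(\varphi^*)\le\varepsilon/4$ with probability at least $0.95$. With probability at least $0.95$, all estimates are also within $\varepsilon/4$ of $H$. This follows by applying the Dvoretzky–Kiefer–Wolfowitz inequality to the errors and to the coverage. On both events, (6) holds.

For the lower bound, take the ridge family with
$$c=3/5,\qquad\delta=20\varepsilon/r,\qquad L=\lfloor1/(150\delta)\rfloor.$$
Let $\bar\ell\in[0.5,0.52]$ be the mean of $\ell^*$ on the ridge, which does not depend on the signs. Give the ridge mass $\mu=r/(2\bar\ell)\le r$. Put mass $1/2-\mu$ on $p_K=1$ and mass $1/2$ on the uniform posterior.

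The optimal classifier at abstention cost $c$ has coverage $1/2$ and error $r/2$. Thus $\varphi^*\ge1/2$, and the optimal cost is $(r+c)/2$. A classifier that satisfies (6) has cost at most
$$\varepsilon+c-(c-r)\cdot\text{coverage}\le\varepsilon+(r+c)/2,$$
so its excess cost is at most $\varepsilon$.

Suppose that $48nr\delta^2\le mL$. By Lemmas 2 and 3, for some signs the fraction of the ridge on which $\rho\ge\delta$ has mean at least $1/4$. This fraction exceeds $1/10$ with probability at least $0.15$. The excess cost is then greater than $\mu\delta/10>\varepsilon$, so the learner fails. Success therefore requires
$$n>\frac{mL}{48r\delta^2}\gtrsim\frac{Kr^2}{\varepsilon^3}.\qquad\square$$

## 6 Related work

The optimal reject rule for known posteriors is due to Chow (1970). Tortorella (2000) and Pietraszek (2007) obtain binary reject rules from ROC curves. Franc et al. (2023) prove that the three models share their optimal strategies when the distribution is known. Our results add a statistical distinction. A small abstention cost rules out the ridge, whereas neither a large abstention rate nor a small cost bound does.

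Calibrating one-vs-rest scores by isotonic regression was proposed by Zadrozny and Elkan (2002), and Arad and Rosset (2025) give recent variants that account for normalization. Narasimhan and Agarwal (2013) study how a binary ranking yields a classifier by thresholding and probabilities by isotonic regression. For fixed $K$ and one-vs-rest scores, the upper bound $O(n^{-1/3})$ follows from standard isotonic risk bounds such as those of Zhang (2002).

The special role of $c\le1/2$ is known from work on surrogate losses (Ramaswamy et al. 2018). Charoenphakdee et al. (2021) reduce Chow's rule for small $c$ to $K$ cost-sensitive binary problems, and the first upper bound in Theorem 1 rests on the same decomposition. These works do not give lower bounds against arbitrary learners that use the rankings. To our knowledge, the multi-class lower bounds, the joint dependence on $n$, $K$ and $c$, and criterion (4) are new.

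Several of our tools are borrowed. Perturbing a staircase is the classical route to cube-root lower bounds (Birgé 1987), and Yang (1999) showed that classification is as hard as regression for many rich function classes. Our constructions place such a staircase along a decision boundary, where it is invisible to every scorer at once. Designs are the coding matrices of Allwein et al. (2000). The pairwise residuals in Theorem 2(c) are those of Wu et al. (2004). Frongillo and Waggoner (2021) use Hoffman's theorem for regret bounds, and Denis and Hebiri (2020) set the rejection rate on a separate sample.

## 7 Summary and conclusions

For correctly ordering scorers, ROC analysis keeps its binary rate $n^{-1/2}$ exactly when every decision boundary lies in a level set of one of the subproblems. In all other cases, no learner improves on $n^{-1/3}$ in the worst case, which is the rate for learning the calibration maps. For one-vs-rest scores and unit misclassification costs, classifiers built from the convex hulls attain the optimal order in $n$ and $K$ in all three models, with the cost bound held fixed in the bounded-improvement model.

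Our upper bounds rely on assumption (1). Our lower bounds use posteriors concentrated near a boundary, and do not exclude faster rates under further distributional assumptions. We have not determined the exact rate for unaligned designs that contain neither standard design, or the exact dependence on $r$ in Theorem 4.
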